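# Sharp Continuum Limits for Neural Point-Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural point-forms describe a point cloud through inner products of ambient differential forms. These inner products are known to converge to their Riemannian counterparts. We determine how quickly the density-weighted inner product can be estimated. On an unknown compact $d$-manifold of class $C^{1+\gamma}$, sampled from an unknown $C^\gamma$ density, the minimax rate is
$$n^{-1/2}+n^{-\frac{4\gamma(d+\gamma)}{d(d+4\gamma)}}$$
for every $d\ge1$ and $\gamma>0$, with no logarithmic factors. The parametric rate is therefore attainable exactly when $d\le(2+2\sqrt3)\gamma$. The known bounds for optimal tangent space estimators give it only for $d<2\gamma$. A single precomputed Gram field attains the rate in all degrees, uniformly over smooth forms, and is also locally accurate. We extend the result to rougher densities and prove the same upper bound for the density-corrected inner product.

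## 1 Introduction

When a point cloud is sampled from a submanifold $\iota:M\hookrightarrow\mathbb R^D$, the tangent spaces of $M$ record which features vary together. The neural point-forms of Trentini, Hume, Isoldi, Misof, Ivshina and Maggs [1], which build on [2], turn this information into a learnable representation. Each sample point receives a matrix approximating its tangent projector. This *Gram field* is used to pair ambient $k$-forms, and the pairings are summed over the cloud.

The main theorem of [1] states that these local and global inner products converge almost surely. Following Jones [3], its proof rests on the estimates of Berry and Harlim [4] for variable-bandwidth Laplacians, and assumes a $C^3$ density and a known dimension $d$. The local error bound is at best of order $n^{-2/(d+12)}$. No rate is stated for the global inner product, which is the quantity passed to the classifier.

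Better guarantees follow from the literature on manifold estimation. For integer $\gamma$, Aamari and Levrard [5] estimate the tangent spaces of a $C^{1+\gamma}$ manifold at rate $(\log n/n)^{\gamma/d}$, which is optimal up to the logarithm. Averaging their estimates gives the density-weighted inner product with error
$$n^{-1/2}+(\log n/n)^{\gamma/d}.\tag{1}$$
This is the best earlier bound that we know. Boricaud and Buet [6] estimate volume integrals of Lipschitz functions of position and tangent space at rate $n^{-a/(d+2a)}$, where $a\le1$ is a Hölder exponent, and allow singular sets. Divol [7] treats measures on an unknown manifold without tangent information. Lee and Maggs [8] prove uniform convergence of inner products of forms for a different discretization, based on Vietoris–Rips cochains.

We show that the second term of (1) is not optimal, and we find the term that replaces it. Pairs of points much closer than the typical spacing $n^{-1/d}$ are too rare to improve most individual tangent spaces. They are numerous enough to correct the *average* error of a Gram field.

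Several tools come from earlier work. Correcting a pilot estimate by U-statistics is classical in functional estimation [9, 10, 11, 12], and our truncation of higher-order terms follows [11, 12, 13]. Pair statistics for average derivatives go back to [14]. Lower bounds from coupled random perturbations appear in [15]. The use of close pairs together with interpolation at scale $n^{-1/d}$ appears in the work of Aronow and Lopatto [16] on variance estimation. In our problem the support is unknown and the functional is nonlinear in its derivative. The observations are also exact, so a lower bound has no measurement noise in which to hide a perturbation.

**Contributions.**

1. We construct a Gram field whose global inner products converge polynomially faster than (1) whenever $d>2\gamma$.
2. We prove a matching lower bound, which identifies the minimax rate and the exact threshold for root-$n$ estimation.
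3. Strictly below that threshold, we show that the estimator has the same Gaussian limit as an oracle that knows every tangent space.

## 2 Background on differential forms

**Gram fields.** Let $1\le d<D$, and let $\mathrm{Gr}\subset\mathbb R^{D\times D}$ be the set of orthogonal projectors of rank $d$. The Gram field of $M$ sends $p$ to the projector $\Pi_p\in\mathrm{Gr}$ onto $T_pM$. The $k$-th Gram field is its matrix of $k\times k$ minors.

**Inner products of forms.** For ambient $k$-forms $\omega=\sum_I\omega_I\,dx^I$ and $\eta=\sum_J\eta_J\,dx^J$, set
$$\Phi_{\omega,\eta}(p,G)=\sum_{I,J}\omega_I(p)\,\eta_J(p)\det\big[G^{i_aj_b}\big]_{a,b=1}^k .$$
The local inner product is $\langle\iota^*\omega,\iota^*\eta\rangle_M(p)=\Phi_{\omega,\eta}(p,\Pi_p)$. For a sampling density $q$ and any smooth $\Phi$ on $\mathbb R^D\times\mathbb R^{D\times D}$, put
$$\Psi_\nu(\Phi)=\int_M\Phi(p,\Pi_p)\,q(p)^\nu\,dV(p),\qquad \nu\in\{0,1\}.$$
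For $\Phi=\Phi_{\omega,\eta}$ these are the two global inner products of [1]: *density-weighted* for $\nu=1$ and *density-corrected* for $\nu=0$.

**Sampling model.** We write $C^s$ for the Hölder space, with the convention $C^s=C^{s-1,1}$ for integer $s$. Fix $0<\alpha\le\gamma$ and $L\ge1$. The class $\mathcal M$ consists of the pairs $(M,q)$ with the following properties.

- $M\subset\mathbb B(0,L)$ is a compact $d$-dimensional submanifold without boundary, and $q\ge1/L$ is a probability density on $M$.
- For every $p\in M$, the manifold agrees in $\mathbb B(p,1/L)$ with a graph $\{p+x+u_p(x):x\in T_pM\}$, where $u_p:T_pM\to N_pM$ has $C^{1+\gamma}$ norm at most $L$.
- In this graph coordinate, $q$ is the restriction of a function on $T_pM$ with $C^\alpha$ norm at most $L$.

The case $\alpha=\gamma$ is the natural one, since a $C^{1+\gamma}$ embedding carries a smooth density to a $C^\gamma$ density. We observe $P=\{p_1,\dots,p_n\}$, drawn i.i.d. from $q\,dV$.

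## 3 Debiased Point-Forms

**Discrete inner products of forms.** Given a Gram field $G_P:P\to\mathrm{Gr}$ and weights $\mu_P\ge0$, define
$$\Psi_{1,P}(\Phi)=\frac1n\sum_{p\in P}\Phi(p,G_P(p)),\qquad \Psi_{0,P}(\Phi)=\sum_{p\in P}\Phi(p,G_P(p))\,\mu_P(p).$$
For $\Phi=\Phi_{\omega,\eta}$ these are the entries of the comparison matrices of [1]. We keep this forward pass and change the precomputation of $G_P$ and $\mu_P$.

Let $\mathcal F_m$ be the unit ball of $C^m([-2L,2L]^{D+D^2})$. Up to a constant factor, it contains $\Phi_{\omega,\eta}$ for all forms, of every degree, whose coefficients lie in a bounded subset of $C^m$. A bound that is uniform over $\mathcal F_m$ therefore also covers such forms when they are trained on $P$.

**Consistency results.** Set
$$\beta_0=\frac{2(d+\gamma)}{d(d+2\gamma+2\alpha)},\qquad \beta_1=\frac1d+\frac{\alpha}{\gamma(d+2\alpha)},\qquad \kappa=(\gamma+\alpha)\beta_0 .$$
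The inequality $\beta_0<\beta_1$ is equivalent to
$$\gamma(d^2-4\alpha^2)<\alpha d(d+2\gamma+2\alpha),\tag{A}$$
which **always holds when $\alpha=\gamma$**. If (A) holds, put $\kappa'=\kappa$. Otherwise let $\kappa'$ be any number with $(\gamma+\alpha)/d<\kappa'<(\gamma+\alpha)\beta_1$.

> **Theorem 3.1 (Sharp Continuum Limits).** There are an integer $m$, a constant $C$, and a measurable rule $P\mapsto(G_P,\mu_P)$ such that statements 1–3 hold for every $(M,q)\in\mathcal M$ and $n\ge2$.
>
> 1. *(Local)* With probability at least $1-Cn^{-2}$,
> $$\max_{p\in P}\|G_P(p)-\Pi_p\|\le C(\log n/n)^{\gamma/d}.$$
> In particular, local inner products converge almost surely, uniformly on $P$.
>
> 2. *(Global)* For $\nu\in\{0,1\}$,
> $$\mathbb E\sup_{\Phi\in\mathcal F_m}|\Psi_{\nu,P}(\Phi)-\Psi_\nu(\Phi)|\le C\big(n^{-1/2}+n^{-\kappa'}\big),$$
> and the supremum tends to zero almost surely.
>
> 3. *(Gaussian limit)* If $\kappa'>1/2$, then for every $\Phi\in\mathcal F_m$,
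> $$\sqrt n\,\big(\Psi_{1,P}(\Phi)-\Psi_1(\Phi)\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}\Phi(p_1,\Pi_{p_1})\big).$$
>
> 4. *(Optimality)* Let $\Phi$ be smooth, and suppose that $\Phi(p_0,\cdot)$ is nonconstant on $\mathrm{Gr}$ for some $p_0$. If $L$ is large enough, there is $c>0$ such that, for all large $n$,
> $$\inf_{\hat\Psi}\sup_{(M,q)\in\mathcal M}\mathbb E|\hat\Psi-\Psi_1(\Phi)|\ge c\big(n^{-1/2}+n^{-\kappa}\big).$$
> The infimum is over all estimators. This statement does not require (A).

The local rate is that of [5]. We include it to show that the global gain costs no local accuracy. The hypothesis of statement 4 holds, for example, for $\omega=\eta=dx^1\wedge\dots\wedge dx^k$ with any $1\le k\le d$. If it fails, the integrand does not depend on the tangent space, and a sample mean has error $O(n^{-1/2})$.

*Proof (Sketch).* Complete proofs are in Appendices A and B. For the upper bound, we

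1. fit a pilot manifold and density on half of the sample (Lemma 1);
2. estimate the linear and quadratic terms of the resulting error from close pairs in the other half (Lemma 4 and Proposition 6);
3. estimate the higher-order terms by sparse multiscale U-statistics (Lemma 5); and
4. choose a Gram field near the pilot that reproduces the corrected averages (Section A.4).

Pairs at distance $h$ give bias $h^{\gamma+\alpha}$ and standard deviation $n^{-\gamma/d}(n^2h^d)^{-1/2}$. These balance at $h=n^{-\beta_0}$.

For the lower bound, we correlate the density with the slope of oscillations of $M$ at scale $h$. A random deformation of $M$ at scale $n^{-1/d}$ hides the sign of this correlation (Lemmas 8 and 9). ∎

**Corollary 3.2.** *Let $\alpha=\gamma$, and let $\Phi$ and $L$ be as in statement 4. The minimax risk for $\Psi_1(\Phi)$ has order*
$$n^{-1/2}+n^{-\frac{4\gamma(d+\gamma)}{d(d+4\gamma)}}.$$
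*It has order $n^{-1/2}$ if and only if $d\le(2+2\sqrt3)\gamma$.*

*Proof.* Combine statements 2 and 4, and note that $\kappa\ge1/2$ is equivalent to $d^2\le2(\gamma+\alpha)(d+2\gamma)$. ∎

For bounded curvature and a Lipschitz density, root-$n$ estimation is thus possible exactly up to dimension five. For a $C^4$ manifold with a $C^3$ density, it is possible exactly up to dimension sixteen. In that last case the local bound of [1] has exponent $1/14$, and (1) has exponent $3/16$.

## 4 Discussion

**Takeaway.** A comparison matrix can be estimated much more accurately than the tangent spaces from which it is built. Beyond the root-$n$ threshold, its accuracy is limited by fine-scale correlation between tangency and sampling density.

**Limitations.** The theorem concerns a new Gram field and makes no claim about the diffusion Gram field implemented in [1]. Our construction uses $\gamma,\alpha,L$, although it needs neither $q$ nor $d$ (Remark 1), and we do not claim that it is computationally efficient. We assume compactness throughout, whereas the pointwise statement of [1] does not. Optimality is proved for the density-weighted inner product only. When $\alpha<\gamma$ and (A) fails, our upper and lower bounds need not match.

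# Appendices

## A Discretization

This appendix proves statements 1–3 of Theorem 3.1. Constants in $\lesssim$ are uniform over $\mathcal M$, and $a_n\ll b_n$ means $a_n\lesssim n^{-c}b_n$ for some $c>0$. The final estimators are bounded, so we may take $n$ large.

**Choice of scales.** We may assume $2\alpha<d$. Otherwise $\gamma\ge d/2$, and we replace $\alpha$ by $d/4$, enlarging $L$. The new exponent $\kappa'$ exceeds $(\gamma+d/4)/d>1/2$, which gives all three statements.

When $2\alpha<d$ we have $1/d<\beta_0<2/(d+2\alpha)$. The number $\beta=\kappa'/(\gamma+\alpha)$ satisfies $1/d<\beta\le\beta_0$ and $\beta<\beta_1$. Put
$$h=n^{-\beta},\quad r=n^{-1/d},\quad \bar r=\Big(\frac{\log n}n\Big)^{1/d},\quad \epsilon=\bar r^{\gamma},\quad \zeta=\Big(\frac{\log n}n\Big)^{\frac{\alpha}{d+2\alpha}},\quad \mathfrak e=h^{\gamma+\alpha}=n^{-\kappa'}.$$
Then $\epsilon\le\bar r^\alpha\le\zeta$, and comparing exponents gives
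$$r^\gamma n^{-1}h^{-d/2}\le\mathfrak e,\qquad \epsilon n^{-1/2}\ll\mathfrak e,\qquad \epsilon\zeta\ll h^\gamma,\qquad \zeta^2\ll h^\alpha,\qquad \epsilon\ll h^{\gamma-\alpha}.\tag{2}$$
The last inequality follows from the third and $h^\alpha\le\zeta$.

Fix an integer $m_1>2\gamma$ and a smooth kernel $K$ on $\mathbb R^d$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m_1$. Write $K_t=t^{-d}K(\cdot/t)$.

### A.1 Pilot estimation

Split $P$ into two halves, the *pilot* and *evaluation* samples. Split the pilot sample again into two parts of comparable size. Every choice below minimizes a continuous criterion over a compact set, and can be made measurably. If a step is infeasible, the rule returns a fixed projector and zero weights.

**Charts.** Let $\sigma>0$ be a small constant. Fix finitely many smooth functions $\chi_j\ge0$, supported in balls $\mathbb B(c_j,\sigma)$, which sum to one on $\mathbb B(0,L)$.

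Balls of radius $t\le1/L$ centred on $M$ have probability $\gtrsim t^d$. By a union bound over a net, the first part of the pilot sample is $C\bar r$-dense in $M$ with probability $1-O(n^{-2})$. Assume that this holds.

If that part has no point in $\mathbb B(c_j,2\sigma)$, then $\chi_j$ vanishes on $M$ and we discard $j$. Otherwise let $o$ be its first point there. Choose a $d$-plane through $o$ minimizing the largest distance to the points of that part in $\mathbb B(o,\sigma)$.

The tangent plane at $o$ achieves distance $O(\sigma^{1+\min(\gamma,1)})$. Every point of the tangent disc of radius $\sigma/2$ is within $O(\sigma^{1+\min(\gamma,1)}+\bar r)$ of one of these sample points. The chosen plane therefore makes an angle $O(\sigma^{\min(\gamma,1)})$ with $T_oM$.

Use orthogonal coordinates $(x,y)$ centred at $o$, with $x$ along the chosen plane, and write $\mathbb B_t=\{|x|<t\}$. For small $\sigma$, the inverse function theorem shows that $M\cap\{|x|,|y|<8\sigma\}$ is the graph of a function $u$ on $\mathbb B_{8\sigma}$. The coordinate $x$ of a sample point in this chart has sub-probability density
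$$\tilde q(x)=q(x,u(x))\,\mathcal J(\nabla u(x)),\qquad \mathcal J(A)=\det(I+A^\top A)^{1/2}.$$
For a constant $C_0$ depending only on the model,
$$\|u\|_{C^{1+\gamma}}\le C_0,\qquad \|\tilde q\|_{C^\alpha}\le C_0,\qquad \tilde q\ge1/C_0.\tag{3}$$
The support of $\chi_j$ lies within $3\sigma$ of $o$.

*Remark 1.* The same argument shows that $d$ is the least dimension of a plane through $o$ achieving distance at most $\sigma/4$. Indeed, any plane of lower dimension is orthogonal to some radius of the tangent disc. So $d$ need not be supplied.

**Residuals.** In each chart, let $\hat u$ satisfy the bound on $u$ in (3) and interpolate the second part of the pilot sample. From the same points, form the kernel estimate of $\tilde q$ with kernel $K$ and bandwidth $\zeta^{1/\alpha}$. Among functions satisfying the bounds on $\tilde q$ in (3), let $\hat q$ be uniformly closest to this estimate on $\mathbb B_{7\sigma}$. Set
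$$w=u-\hat u,\qquad v=w/\bar r,\qquad \rho=\tilde q/\hat q,\qquad \delta=\rho-1.$$
The value of $w$ is observed at every evaluation point in the chart.

Multiply $w$ and $\delta$ by a fixed smooth cutoff, equal to one on $\mathbb B_{5\sigma}$ and supported in $\mathbb B_{6\sigma}$, keeping $v=w/\bar r$ and $\rho=1+\delta$. This changes none of the functionals or statistics below, and lets us regard these functions as periodic on a fixed box. We call each entry of $v$ or $\nabla w$ a *residual factor*.

**Lemma 1 (Pilot accuracy).** *There is an event $E$, determined by the pilot sample, with $\mathbb P(E^c)\lesssim n^{-2}$. On $E$, in every chart and for every residual factor $\phi$,*
$$\|\phi\|_\infty\lesssim\epsilon,\quad \|\phi\|_{C^\gamma}\lesssim1,\quad \|\delta\|_\infty\lesssim\zeta,\quad\|\delta\|_{C^\alpha}\lesssim1.$$
*Moreover, $\mathbb E\big[1_E\int(|v|^2+|\nabla w|^2)\big]\lesssim r^{2\gamma}$.*

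The absence of a logarithm in the last bound is the phenomenon studied in [17].

*Proof.* Condition on the charts, and consider $w$ before the cutoff. Let $x\in\mathbb B_{7\sigma}$ and $t\le\sigma$. Suppose the interpolation points are $ct$-dense in $\mathbb B(x,t)$, where $c$ is a small constant.

The Taylor polynomial of $w$ at $x$ is $O(t^{1+\gamma})$ at these points. The gradient of a polynomial of bounded degree on $\mathbb B(x,t)$ is at most $C/t$ times its supremum there. For small $c$, the polynomial is therefore $O(t^{1+\gamma})$ on the whole ball, and
$$|w(x)|+t|\nabla w(x)|\lesssim t^{1+\gamma}.$$
The density condition fails with probability at most $Ce^{-c'nt^d}$. Integrating this tail gives $\mathbb E|w(x)|^2\lesssim r^{2+2\gamma}$ and $\mathbb E|\nabla w(x)|^2\lesssim r^{2\gamma}$, which proves the last claim.

For $t=C\bar r$, the density condition holds at all $x$ with probability $1-O(n^{-2})$. This gives $\|\phi\|_\infty\lesssim\epsilon$. The $C^\gamma$ bound on $\nabla w$ follows from (3). The one on $v$ follows from the interpolation inequality
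$$\|w\|_{C^\gamma}\lesssim\|w\|_\infty^{1/(1+\gamma)}\|w\|_{C^{1+\gamma}}^{\gamma/(1+\gamma)}\lesssim\bar r .$$

The kernel density estimate has bias $O(\zeta)$. By Bernstein's inequality on a polynomially fine grid, its uniform fluctuation is $O(\zeta)$ with probability $1-O(n^{-2})$. Passing to $\hat q$ at most doubles the error. The $C^\alpha$ bound on $\delta$ follows from (3). ∎

In Sections A.2 and A.3, means and variances of statistics are conditional on a pilot sample in $E$.

### A.2 Pair statistics of the residuals

We estimate three kinds of field:
$$\delta,\qquad g_i^a=\rho\,\partial_iw^a,\qquad e_{ij}^{ab}=\rho\,(\partial_iw^a\partial_jw^b+\partial_jw^a\partial_iw^b).$$
Like the discrete carré du champ, the estimators for $g$ and $e$ use increments along edges. With $\Delta w=w(x')-w(x)$, define
$$k_t^\delta(x,x')=\frac{K_t(x'-x)}{\hat q(x')}-1,\qquad k_t^g(x,x')=-\frac{\partial_iK_t(x'-x)\,\Delta w^a}{\hat q(x')},$$
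$$k_t^e(x,x')=\frac{\partial_i\partial_jK_t(x'-x)\,\Delta w^a\Delta w^b}{\hat q(x')}.$$
Let $X$ be the chart coordinate of an evaluation point. A term containing $1/\hat q(X)$ is read as zero if the point is outside the chart. For each field $f$, put $f_t(x)=\mathbb E\,k^f_t(x,X)$ for $x\in\mathbb B_{4\sigma}$. Then $\delta_t=\int K(z)\delta(\cdot+tz)\,dz$, and the fundamental theorem of calculus gives
$$g_t(x)=-\sum_l\int_0^1\!\!\int z_l\,\partial_iK(z)\,\rho(x+tz)\,\partial_lw^a(x+\tau tz)\,dz\,d\tau,\tag{4}$$
$$e_t(x)=\sum_{l,l'}\int_{[0,1]^2}\!\int z_lz_{l'}\,\partial_i\partial_jK(z)\,\rho(x+tz)\,\partial_lw^a(x+\tau tz)\,\partial_{l'}w^b(x+\tau'tz)\,dz\,d\tau\,d\tau'.\tag{5}$$
Integration by parts shows that $z_l\partial_iK$ and $z_lz_{l'}\partial_i\partial_jK$ have vanishing moments of orders $1,\dots,m_1$. It also shows that (4) and (5) equal $g$ and $e$ at $t=0$.

**Lemma 2 (Integration improves the bias).** *Let $\mathsf K$ be a bounded kernel supported in the unit ball, with vanishing moments of orders $1,\dots,m_1$. Let $\phi_0$ be a residual factor, and let $\phi_1,\dots,\phi_N$, with $N\ge1$, be periodic with $C^\alpha$ norms $O(1)$. For $\tau_i\in[0,1]$ and $h\le t\le r$, set*
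$$R(x)=\int\mathsf K(z)\Big[\prod_{i=0}^N\phi_i(x+\tau_itz)-\prod_{i=0}^N\phi_i(x)\Big]dz.$$
*Then $\|R\|_\infty\lesssim t^\gamma$ and $|\int R|\lesssim t^{\gamma+\alpha}$.*

*Proof.* Take Littlewood–Paley decompositions $\phi_i=\sum_{l\ge0}\phi_{i,l}$. The spectrum of $\phi_{i,l}$ lies in $\{|\xi|\le2^{l+1}\}$, and for $l\ge1$ also in $\{|\xi|\ge2^{l-1}\}$. The standard Hölder bounds are
$$\|\phi_{0,l}\|_\infty\lesssim\min(\epsilon,2^{-\gamma l}),\qquad\|\phi_{i,l}\|_\infty\lesssim2^{-\alpha l}\quad(i\ge1).$$
In particular $\sum_l\|\phi_{0,l}\|_\infty\lesssim\epsilon\log n\lesssim t^{\gamma-\alpha}$, by (2).

Expand the products, and consider a term with levels $l_0,\dots,l_N$ whose maximum is $l$. By Bernstein's inequality for trigonometric polynomials, its $z$-derivatives of order $m_1$ are $\lesssim(2^lt)^{m_1}\prod_i\|\phi_{i,l_i}\|_\infty$. By Taylor's formula and the moment conditions, its contribution to $R$ is
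$$\lesssim\min\{1,(2^lt)^{m_1}\}\prod_i\|\phi_{i,l_i}\|_\infty.$$
Separating the cases $l_0=l$ and $l_0<l$ gives
$$\|R\|_\infty\lesssim\sum_l\min\{1,(2^lt)^{m_1}\}\big(2^{-\gamma l}+t^{\gamma-\alpha}2^{-\alpha l}\big)\lesssim t^\gamma .$$

A term integrates to zero in $x$ unless its two largest levels differ by at most a constant depending on $N$. Separating cases according to whether $l_0$ is one of those two levels gives
$$\Big|\int R\Big|\lesssim\sum_l\min\{1,(2^lt)^{m_1}\}\big(2^{-(\gamma+\alpha)l}+t^{\gamma-\alpha}2^{-2\alpha l}\big)\lesssim t^{\gamma+\alpha},$$
because $m_1>2\gamma$. ∎

A *coefficient* is a function $B$, computable from the pilot sample and supported in $\mathbb B_{4\sigma}$, with $\|B\|_{C^\alpha}\lesssim1$. The letter $U$ denotes a possibly empty product of entries of $v$.

**Lemma 3 (Variance).** *Let $f_1,\dots,f_N$ be fields of type $\delta$, $g$ or $e$, and let $t_1,\dots,t_N\le r$. Suppose that $U$ is nonempty or some $f_j$ is not $\delta$. Then $\int BU\rho\prod_j(f_j)_{t_j}$ has an unbiased estimator with variance*
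$$\lesssim\epsilon^2n^{-1}\prod_j(nt_j^d)^{-1}.$$
*If $N=1$, the variance is also $\lesssim\epsilon^2n^{-1}+n^{-2}t_1^{-d}\int(|v|^2+|\nabla w|^2)$.*

*Proof.* Average
$$H=\frac{(BU)(X_0)}{\hat q(X_0)}\prod_{j=1}^Nk^{f_j}_{t_j}(X_0,X_j)$$
over ordered tuples of distinct evaluation points. This U-statistic is unbiased. By Hoeffding's decomposition, its variance is
$$\lesssim\sum_{\emptyset\ne S\subset\{0,\dots,N\}}n^{-|S|}\,\mathbb EH_S^2,$$
where $H_S$ is the conditional expectation of $H$ given the points indexed by $S$.

We have $|H|\lesssim\epsilon\prod_j\big(1+t_j^{-d}1\{|X_j-X_0|\le t_j\}\big)$, where the indicator is zero outside the chart. The $j$-th factor is $O(t_j^{-d})$ and has bounded mean in either variable. Hence $\mathbb E|H|\lesssim\epsilon$ and
$$\|H_S\|_\infty\lesssim\epsilon\prod_{j\in S'}t_j^{-d}$$
for a set $S'\subset S\setminus\{0\}$ of size $|S|-1$. Here, if $0\notin S$, integration over $X_0$ absorbs one factor. The first bound follows from $\mathbb EH_S^2\le\|H_S\|_\infty\mathbb E|H|$ and $nt_j^d\le1$.

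For $N=1$, it remains to show that $\mathbb EH^2\lesssim t_1^{-d}\int(|v|^2+|\nabla w|^2)$. If $f_1=\delta$, use $|U|\lesssim|v|$. Otherwise use
$$|k^{f_1}_t(x,x')|\lesssim t^{-d}\,1\{|x'-x|\le t\}\int_0^1|\nabla w(x+\tau(x'-x))|\,d\tau,$$
followed by Jensen's inequality and Fubini's theorem. ∎

### A.3 Consistency of the corrected functionals

Call a quantity *estimable* if some statistic differs from it by an error $Z$ with $\mathbb E[1_E|Z|]\lesssim\mathfrak e$, where the expectation is over the whole sample. Fixed linear combinations of estimable quantities are estimable.

**Lemma 4 (One- and two-point terms).** *The integrals $\int BU\rho g$ and $\int BU\rho e$ are estimable. If $U$ is nonempty, so are $\int BU\rho$ and $\int BU\rho\delta$.*

*Proof.* For $\int BU\rho$, Lemma 3 with $N=0$ gives error $O(\epsilon n^{-1/2})$. In the other cases, apply Lemma 3 with $N=1$ and $t_1=h$. By Lemma 1 and (2), the expected stochastic error is
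$$\lesssim\epsilon n^{-1/2}+r^\gamma n^{-1}h^{-d/2}\lesssim\mathfrak e.$$
The bias is $\int BU\rho\,(f_h-f)$. By (4), (5) and the formula for $\delta_t$, it is a finite sum of averages of integrals $\int R$ as in Lemma 2. The factors of $BU\rho$ have $\tau_i=0$, and a residual factor is present in every case. The bias is therefore $O(h^{\gamma+\alpha})$. ∎

A coefficient is *small* if $\|B\|_\infty\lesssim\zeta$. A *monomial* is an integral $\int BW\delta^j$, where $j\ge0$ and $W$ is a product of $a\ge1$ residual factors. Its *order* is $a+j$, increased by one if $B$ is small.

**Lemma 5 (Higher-order terms).** *Every monomial of order at least three is estimable.*

*Proof.* Suppose $W$ contains $b$ derivative factors, and replace each by $g/\rho$. The integrand becomes $BU\rho\,g\cdots g\,\delta^j(1+\delta)^{-b-1}$. Since $\zeta\ll1$, a Taylor expansion of the last factor to a fixed order leaves a remainder $O(\mathfrak e)$. It therefore suffices to treat
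$$\int BU\rho\,f_1\cdots f_N,\qquad\text{each $f_i$ of type $g$ or $\delta$}.$$
Among $B$, the factors of $U$ and the $f_i$, at least three are $O(\zeta)$. At least one of these is an entry of $v$ or $g$, and so is $O(\epsilon)$. The case $N=0$ is covered by Lemma 4.

Put $t_l=r2^{-l}$. Choose $J$ so that $h_*:=t_J\asymp hn^c$, where $c>0$ is a small constant. Decompose $f=\sum_{l=0}^{J+1}\Delta_lf$, where
$$\Delta_0f=f_r,\qquad\Delta_lf=f_{t_l}-f_{t_{l-1}}\quad(1\le l\le J),\qquad\Delta_{J+1}f=f-f_{t_J}.$$
Lemma 2 gives $|g_t-g|\lesssim t^\gamma$, and the moment conditions give $|\delta_t-\delta|\lesssim t^\alpha$. Thus, on $\mathbb B_{4\sigma}$,
$$|\Delta_lg|\lesssim\epsilon2^{-\gamma l}\quad(l\ge0),\qquad|\Delta_0\delta|\lesssim\zeta,\qquad|\Delta_l\delta|\lesssim r^\alpha2^{-\alpha l}\quad(l\ge1).$$
Expanding the product gives $O(\log^Nn)$ terms, indexed by $(l_1,\dots,l_N)$.

*Discard the terms with $\sum l_i>J$.* If some $\delta$-factor has positive level, use its bound together with a factor of size $\epsilon$ and a third factor of size $\zeta$. The term is
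$$\lesssim\epsilon\zeta r^\alpha2^{-\alpha\sum l_i}\le\epsilon\zeta h_*^\alpha.$$
Otherwise all positive levels belong to $g$-factors, and the term is
$$\lesssim\epsilon\zeta^22^{-\gamma\sum l_i}\le(\log n)^{\gamma/d}\zeta^2h_*^\gamma.$$
By (2), both bounds are $\ll\mathfrak e$ if $c$ is small enough.

*Estimate the terms with $\sum l_i\le J$.* Each is a signed sum of at most $2^N$ integrals covered by Lemma 3. It has an unbiased estimator with standard deviation
$$\lesssim\epsilon n^{-1/2}2^{dJ/2}=\epsilon n^{-1}h_*^{-d/2}\ll\mathfrak e.$$
These polynomial margins absorb the logarithmic number of terms. ∎

**Proposition 6.** *Every monomial is estimable.*

*Proof.* Write $\equiv$ for equality up to monomials of order at least three. For a coefficient $B$, put $B^\flat=K_{\bar r}*B$ and $B^\sharp=B-B^\flat$. Then $B^\sharp$ is a small coefficient, since $\|B^\sharp\|_\infty\lesssim\bar r^\alpha$. Also $\bar r\,\partial_iB^\flat=(\partial_iK)_{\bar r}*B$ is a coefficient. Mollification enlarges supports by $\bar r$. This is harmless, since it is used at most once on each term and our initial coefficients are supported in $\mathbb B_{3\sigma}$.

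The following cases exhaust the monomials of order one or two.

(a) *Order two, with no derivative factor.* Multiplying the integrand by $\rho=1+\delta$ changes it by a monomial of order three. The result is $\int BU\rho$ or $\int BU\rho\delta$, and Lemma 4 applies.

(b) *Order two, with one derivative factor and no $\delta$.* Multiplying by $\rho^2$ gives $\int BU\partial_iw^a\equiv\int BU\rho g_i^a$, and Lemma 4 applies.

(c) *Two derivative factors.* Replace $B$ by $B^\flat$ and separate the parts symmetric and antisymmetric in $i,j$. Integrating the antisymmetric part by parts gives
$$2\int B\,\partial_iw^a\partial_jw^b\equiv\int B^\flat\rho\,e^{ab}_{ij}+\int v^a\big(\bar r\,\partial_jB^\flat\,\partial_iw^b-\bar r\,\partial_iB^\flat\,\partial_jw^b\big).$$
The second derivatives of $w$ cancel, so the identity holds for $w\in C^1$ by approximation. Apply Lemma 4 and (b).

(d) *Order one, with no derivative factor.* We have $\int Bv^a=\int Bv^a\rho-\int Bv^a\delta$. Apply Lemma 4 and (a).

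(e) *Order one, with a derivative factor.* We have
$$\int B\,\partial_iw^a=\int B^\sharp\partial_iw^a-\int(\bar r\,\partial_iB^\flat)\,v^a.$$
Apply (b) and (d).

(f) *One derivative factor and one $\delta$.* Since $2\delta=\rho^2-1-\delta^2$,
$$2\int B\,\partial_iw^a\,\delta\equiv\int B\rho g^a_i-\int B\,\partial_iw^a.$$
Apply Lemma 4 and (e). ∎

Now run the construction a second time with the two halves exchanged. Let $E_*$ be the intersection of the two pilot events, so that $\mathbb P(E_*^c)\lesssim n^{-2}$. Define the oracle average $\bar\Psi(\Phi)=\frac1n\sum_i\Phi(p_i,\Pi_{p_i})$.

**Proposition 7 (Global consistency estimate).** *There are an integer $m_0$ and statistics $\hat\Psi_\nu(\Phi)$, linear in $\Phi$, such that*
$$\mathbb E\Big[1_{E_*}\Big(|\hat\Psi_1(\Phi)-\bar\Psi(\Phi)|+|\hat\Psi_0(\Phi)-\Psi_0(\Phi)|\Big)\Big]\lesssim\mathfrak e\,\|\Phi\|_{C^{m_0}(\mathbb R^{D+D^2})}.$$

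*Proof.* Normalize $\|\Phi\|_{C^{m_0}}=1$. Let $\Pi(A)$ be the projector onto the graph of the linear map $A$. In the chart of $\chi_j$, set
$$F(x,y,A)=\chi_j(x,y)\,\Phi\big((x,y),\Pi(A)\big)\,\mathcal J(A)^{1-\nu}.$$
Write $F_u(x)=F(x,u(x),\nabla u(x))$, and define $F_{\hat u}$ likewise. Then $\Psi_\nu(\Phi)$ is the sum over the charts of $\int F_u\,\tilde q^\nu$.

Expand $F_u-F_{\hat u}$ in $(w,\nabla w)=(\bar rv,\nabla w)$ to a fixed order at which the remainder is $O(\mathfrak e)$. For $m_0$ large enough, the Taylor coefficients are bounded in $C^\gamma$. They are known from the pilot sample and supported in $\mathbb B_{3\sigma}$. Since $\tilde q=\hat q(1+\delta)$, the integral $\int(F_u-F_{\hat u})\tilde q^\nu$ is a finite sum of monomials, up to $O(\mathfrak e)$. It is estimable by Proposition 6.

For $\nu=0$, add the known integral $\int F_{\hat u}$ to this estimate. For $\nu=1$, add the mean of $F_{\hat u}$ over the evaluation sample. The evaluation mean of $F_u-F_{\hat u}$ has expectation $\int(F_u-F_{\hat u})\tilde q$ and standard deviation $O(\epsilon n^{-1/2})$. So, for $\nu=1$, the result estimates the evaluation mean of $F_u$ with expected error $O(\mathfrak e)$.

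Sum over the charts, and average the two runs with weights proportional to their evaluation sample sizes. ∎

### A.4 Construction and consistency of the Gram field

We realize all the corrected functionals by one Gram field, using a minimum-distance fit.

**Admissible fields.** For each $p_i$, take the first chart of the first run with $\chi_j(p_i)>0$, and let $x_i$ be the coordinate of $p_i$. Call $(G_i,\mu_i)_{i\le n}\in(\mathrm{Gr}\times[0,L/n])^n$ *admissible* if, for all $i$,
$$\|G_i-\Pi(\nabla\hat u(x_i))\|\le C_1\epsilon,\qquad\Big|n\mu_i-\frac{\mathcal J(\nabla\hat u(x_i))}{\hat q(x_i)}\Big|\le C_1\zeta.$$
By Lemma 1, we can fix $C_1$ so that the true values $G_i=\Pi_{p_i}$ and $\mu_i=1/(nq(p_i))$ are admissible on $E_*$.

**The fit.** Let $\Phi_{\mathbf j}$, $\mathbf j\in\mathbb Z^{D+D^2}$, be the Fourier modes of $[-2L,2L]^{D+D^2}$, and put $m=m_0+D+D^2+1$. Define
$$\mathcal D_1=\sum_{\mathbf j}(1+|\mathbf j|)^{-m}\Big|\frac1n\sum_i\Phi_{\mathbf j}(p_i,G_i)-\hat\Psi_1(\Phi_{\mathbf j})\Big|,$$
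$$\mathcal D_0=\sum_{\mathbf j}(1+|\mathbf j|)^{-m}\Big|\sum_i\mu_i\Phi_{\mathbf j}(p_i,G_i)-\hat\Psi_0(\Phi_{\mathbf j})\Big|.$$
Both series converge uniformly, since by construction $|\hat\Psi_\nu(\Phi)|\le C_n\|\Phi\|_{C^{m_0}}$. Let $(G_P,\mu_P)$ be an admissible minimizer of
$$\frac{\mathcal D_1}{\mathfrak e}+\frac{\mathcal D_0}{\mathfrak e+n^{-1/2}}.\tag{6}$$

*Proof of Theorem 3.1, statements 1–3.* On $E_*$, both the minimizer and the true values are admissible. Hence, for all $p\in P$,
$$\|G_P(p)-\Pi_p\|\le2C_1\epsilon,\qquad|n\mu_P(p)-1/q(p)|\le2C_1\zeta.\tag{7}$$
Together with the Borel–Cantelli lemma, this proves statement 1.

At the true values, the sum over $i$ in $\mathcal D_1$ is $\bar\Psi(\Phi_{\mathbf j})$. The sum over $i$ in $\mathcal D_0$ is a mean of bounded i.i.d. variables with expectation $\Psi_0(\Phi_{\mathbf j})$. By Proposition 7 and the choice of $m$, the value of (6) at the true values has expectation $O(1)$ on $E_*$. The same then holds at the minimizer.

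After a fixed cutoff, each $\Phi\in\mathcal F_m$ has a Fourier expansion on $[-L,L]^{D+D^2}$ with coefficients $O((1+|\mathbf j|)^{-m})$. Apply the triangle inequality and Proposition 7 to each mode. This gives
$$\mathbb E\Big[1_{E_*}\sup_{\mathcal F_m}|\Psi_{1,P}-\bar\Psi|\Big]\lesssim\mathfrak e,\qquad\mathbb E\Big[1_{E_*}\sup_{\mathcal F_m}|\Psi_{0,P}-\Psi_0|\Big]\lesssim\mathfrak e+n^{-1/2}.\tag{8}$$
The same expansion gives $\mathbb E\sup_{\mathcal F_m}|\bar\Psi-\Psi_1|\lesssim n^{-1/2}$. All these quantities are bounded, so $E_*^c$ contributes $O(n^{-2})$. This proves the rate in statement 2.

By (7) and Borel–Cantelli, $\Psi_{\nu,P}$ is almost surely eventually within $O(\zeta)$ of its value at the true field and weights, uniformly on $\mathcal F_m$. That value converges uniformly to $\Psi_\nu$, by the strong law for each mode and dominated convergence. This completes statement 2.

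If $\kappa'>1/2$, then (8) gives $\sqrt n\,(\Psi_{1,P}-\bar\Psi)\to0$ in probability. Statement 3 follows from the central limit theorem for $\bar\Psi(\Phi)$. ∎

## B Optimality

This appendix proves statement 4. The symbols $\sigma,r,h$ are redefined below, and constants may depend on $\Phi$.

### B.1 A flat reference chart

The Grassmannian is connected, so $\Phi(p_0,\cdot)$ has nonzero differential at some plane. Choose coordinates in which $p_0=0$ and this plane is $\mathbb R^d$. There is then a unit normal $\mathbf n$ for which
$$F(x,y,A)=\Phi\big(x+y\mathbf n,\ \Pi(\mathbf nA^\top)\big),\qquad x,A\in\mathbb R^d,\ y\in\mathbb R,$$
satisfies $\nabla_AF(0,0,0)\ne0$. After a rotation, this gradient points along the first axis. Fix a smooth closed manifold $M_0$ that coincides with $\mathbb R^d$ near the origin, and let $q_0$ be its uniform density.

**The parametric term.** There is a smooth closed manifold on which $\phi(p)=\Phi(p,\Pi_p)$ is nonconstant. Indeed, if $\phi$ is constant on $M_0$, tilt $M_0$ slightly at the origin and leave it unchanged outside a small ball.

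On this manifold, multiply the uniform density by $1\pm cn^{-1/2}(\phi-\bar\phi)$, where $\bar\phi$ is the mean of $\phi$. The two values of $\Psi_1(\Phi)$ differ by a constant multiple of $n^{-1/2}$. The two sample laws have squared Hellinger distance $O(c^2)$. For small $c$, Le Cam's two-point argument gives the lower bound $n^{-1/2}$.

From now on we may assume $\kappa<1/2$, that is, $2(\gamma+\alpha)(d+2\gamma)<d^2$. Then $2\gamma<d$ and $\beta_0>1/d$. Fix $\gamma'\in(\gamma,d/2)$.

### B.2 Two random families of manifolds with densities

Choose $\varphi\in C_c^\infty((0,1)^d;\mathbb C)$ with
$$|\varphi|\le1,\qquad\int\varphi=0,\qquad\int\operatorname{Im}(\bar\varphi\,\partial_1\varphi)\ne0.$$
A multiple of $\partial_1(e^{\mathrm isz_1}\varphi_0)$ works, for a real bump function $\varphi_0$ and large $s$. Also fix a smooth $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$.

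Let $Q=[0,\sigma]^d$, where $\sigma$ is a small constant. Tile $Q$ by $\lceil n^{1/d}\rceil^d$ equal cubes, called *blocks*. Parametrize each block as $x=x_0+rz$ with $z\in[-1,2]^d$, so that $r\asymp n^{-1/d}$. Choose a dyadic $\lambda$ with
$$\tfrac12c_0n^{-\beta_0}<h:=r\lambda\le c_0n^{-\beta_0},$$
where $c_0$ is a small constant fixed at the end. Then $\lambda\to0$. The dyadic subcubes of $[0,1)^d$ of side $\lambda$ are called *cells*. A dyadic cube $C$ has side $\ell_C$ and lower corner $z_C$.

In each block, independently, construct the following functions.

**Signal.** Give the cells independent uniform phases $\theta_C\in[0,2\pi)$. Define real functions $S,T$ by
$$S(z)+\mathrm iT(z)=e^{\mathrm i\theta_C}\varphi\big((z-z_C)/\lambda\big),\qquad z\in C,$$
and by zero outside the cells.

**Mask.** For every dyadic $C\subset[0,1)^d$ with $\lambda\le\ell_C\le1$, take an independent vector $Z_C\in[-1,1]^{d+1}$ with density $\prod_i\cos^2(\pi t_i/2)$. Set
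$$\xi(z)=\sum_C\ell_C^{1+\gamma'}\,\chi\Big(\frac{z-z_C}{\ell_C}\Big)\;Z_C\cdot\Big(1,\frac{z-z_C}{\ell_C}\Big).$$
The terms of side $\ell$ have bounded overlap, so their sum has $C^{1+\gamma}$ norm $O(\ell^{\gamma'-\gamma})$. Hence $\|\xi\|_{C^{1+\gamma}}\lesssim1$.

**The two priors.** Replace $Q\subset M_0$ by the graph of $u\,\mathbf n$, where
$$u(x)=r^{1+\gamma}\big(\xi(z)+\lambda^{1+\gamma}S(z)\big).$$
Under the prior with sign $\pm$, give $x\in Q$ the Lebesgue density $q_0(1\pm h^\alpha T(z))$. Keep the density $q_0$ on $M_0\setminus Q$. Since $T$ integrates to zero on each cell, every block keeps its mass.

The functions $u$ are supported in $Q$, bounded in $C^{1+\gamma}$, and tend to zero in $C^1$. The densities with respect to volume are $q_0(1\pm h^\alpha T)(1+|\nabla u|^2)^{-1/2}$. They are bounded below, and bounded in $C^\alpha$ because $\alpha\le\gamma$. Both priors are therefore supported in $\mathcal M$ when $L$ and $n$ are large. Let $\Psi^\pm$ be the corresponding random values of $\Psi_1(\Phi)$.

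**Lemma 8 (Separation).** *For small $\sigma$ and large $n$, we have $|\mathbb E\Psi^+-\mathbb E\Psi^-|\gtrsim h^{\gamma+\alpha}$ and $\operatorname{Var}\Psi^\pm\lesssim1/n$.*

*Proof.* Up to a constant, $\Psi^\pm$ is a sum of $O(n)$ independent block contributions, each of size $O(1/n)$. This gives the variance bound. Next,
$$\mathbb E\Psi^+-\mathbb E\Psi^-=2q_0h^\alpha\int_Q\mathbb E\big[F(x,u,\nabla u)\,T\big]\,dx.$$
Condition on the mask and expand $F$ around $u_0=r^{1+\gamma}\xi$. The constant term vanishes because $\mathbb ET=0$. On a cell, the signal changes $u$ by $O(h^{1+\gamma})$ and $\nabla u$ by $h^\gamma\operatorname{Re}(e^{\mathrm i\theta}\nabla\varphi)$. Averaging over $\theta$ gives
$$\mathbb E[F\,T\mid\xi]=-\tfrac12h^\gamma\,\nabla_AF(x,u_0,\nabla u_0)\cdot\operatorname{Im}(\bar\varphi\nabla\varphi)+O(h^{1+\gamma}+h^{2\gamma}).$$
Uniformly on $Q$, we have $\nabla_AF(x,u_0,\nabla u_0)=\nabla_AF(0,0,0)+O(\sigma)+o(1)$. The cells fill a fraction $3^{-d}$ of $Q$. The claim follows from the choice of $\varphi$. ∎

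### B.3 Indistinguishability

Write $\mathsf H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. Let $\mathbb P_\pm$ be the laws of the sample, averaged over the two priors.

**Lemma 9.** *With a constant independent of $c_0$, we have $\mathsf H^2(\mathbb P_+,\mathbb P_-)\lesssim nh^{2\alpha}\lambda^{d+2\gamma}$.*

*Proof.* **Reduction to one block.** Condition on the allocation of sample indices to blocks and on the points outside the graph over $Q$. This information has the same law under both signs and is independent of the prior variables. Given it, the blocks are independent. Squared Hellinger distance is subadditive over products, so it suffices to bound the contribution of one block.

Suppose the block contains $N$ points. Its data are equivalent to
$$\mathcal O=\big(z_i,\ \xi(z_i)+\lambda^{1+\gamma}S(z_i)\big)_{i\le N}.$$
Let $\mathbb E_0$ refer to the law under which the $z_i$ are uniform on $[-1,2]^d$ and independent of all $Z_C$ and $\theta_C$. Relative to this law, the two laws of $\mathcal O$ have densities
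$$\Lambda_\pm=\mathbb E_0\Big[\prod_i\big(1\pm h^\alpha T(z_i)\big)\,\Big|\,\mathcal O\Big]\ge2^{-N}.$$
For $I\subset\{1,\dots,N\}$, put $T_I=\prod_{i\in I}T(z_i)$ and $m_I=\mathbb E_0[T_I\mid\mathcal O]$. Then
$$\Lambda_+-\Lambda_-=2\sum_{|I|\text{ odd}}h^{\alpha|I|}m_I.$$
The squared Hellinger distance for the block is therefore at most
$$2^{N-2}\,\mathbb E_0(\Lambda_+-\Lambda_-)^2\le8^Nh^{2\alpha}\max_{|I|\text{ odd}}\mathbb E_0m_I^2.\tag{9}$$

Fix $I$ of odd size, and fix the positions $\mathbf z=(z_i)$. If some $z_i$ with $i\in I$ lies in no cell, then $T_I=0$. Otherwise choose a cell $C$ containing an odd number of the points indexed by $I$.

**A single point in $C$.** Suppose $z_i$ is the only sample point in $C$. The pair $(S(z_i),T(z_i))$ is uniform on a circle centred at zero, and is independent of the mask and the other phases. The data depend on it only through $S(z_i)$. Reflection in the first axis preserves the data and negates $T_I$. Hence $m_I=0$.

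**At least two points in $C$.** Let $z_i,z_j\in C$ with $i\ne j$. Put $\ell_0=\min_{l\ne i,j}|z_l-z_i|_\infty$, with $\ell_0=3$ if $N=2$. We claim that
$$\mathbb E_0[m_I^2\mid\mathbf z]\lesssim\lambda^{2\gamma}\ell_0^{-2\gamma'}.\tag{10}$$
If $\ell_0<2\lambda$, this follows from $|m_I|\le1$ and $\gamma'>\gamma$.

Otherwise $C$ contains exactly two points. Let $\ell\in[\lambda,1]$ be the largest dyadic number with $2\ell\le\ell_0$, so that $\ell\ge\ell_0/4$. Let $C'\supset C$ be the dyadic cube of side $\ell$. The cutoff attached to $C'$ equals one at $z_i$ and $z_j$, and vanishes at every other sample point.

Write $e^{\mathrm i\theta_C}=\varsigma e^{\mathrm i\theta'}$, where $\theta'$ is uniform on $[0,\pi)$ and $\varsigma$ is an independent fair sign. Let $S'$ be the signal on $C$ for the phase $\theta'$. The function $\lambda^{1+\gamma}S'$ has size $O(\lambda^{1+\gamma})$ and Lipschitz constant $O(\lambda^\gamma)$. Its values at $z_i,z_j$ are therefore interpolated by an affine function with slope $O(\lambda^\gamma)$ and size $O(\lambda^\gamma\ell)$ on $C'$. This affine function can be written as
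$$\ell^{1+\gamma'}\,\mathbf b\cdot\Big(1,\frac{z-z_{C'}}\ell\Big),\qquad|\mathbf b|\lesssim\lambda^\gamma\ell^{-\gamma'},$$
where $\mathbf b$ depends only on $\mathbf z$ and $\theta'$.

Condition on all variables except $\varsigma$ and $Z_{C'}$. The data then depend only on $Z_{C'}+\varsigma\mathbf b$. Also $T_I$ equals $\varsigma$ times a constant of modulus at most one. Let $f_\pm$ be the densities of $Z_{C'}\pm\mathbf b$. Then
$$\mathbb E\Big[\mathbb E[\varsigma\mid Z_{C'}+\varsigma\mathbf b]^2\Big]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\lesssim|\mathbf b|^2.$$
The last step holds because the square root of the density of $Z_{C'}$ is Lipschitz and compactly supported. Conditional Jensen's inequality now gives (10).

**Averaging over positions.** Combining the cases,
$$\mathbb E_0[m_I^2\mid\mathbf z]\lesssim\lambda^{2\gamma}\sum_{i\ne j}1\{|z_i-z_j|_\infty\le\lambda\}\Big(1+\sum_{l\ne i,j}|z_l-z_i|_\infty^{-2\gamma'}\Big).$$
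The singularity is integrable because $2\gamma'<d$. Thus $\mathbb E_0m_I^2\lesssim N^3\lambda^{d+2\gamma}$.

The count $N$ is binomial with bounded mean, so $\mathbb E[8^NN^3]\lesssim1$. Summing (9) over the $O(n)$ blocks proves the lemma. ∎

*Proof of Theorem 3.1, statement 4.* Since $\lambda\asymp hn^{1/d}$, Lemma 9 and the definition of $\beta_0$ give
$$\mathsf H^2(\mathbb P_+,\mathbb P_-)\lesssim n^{2+2\gamma/d}\,h^{d+2\gamma+2\alpha}\le c_0^{\,d+2\gamma+2\alpha}.$$
Fix $c_0$ so small that the total variation distance is at most $1/2$. The two error probabilities of any test between the priors then sum to at least $1/2$.

Let $\Delta=|\mathbb E\Psi^+-\mathbb E\Psi^-|$. Lemma 8 gives $\Delta\gtrsim n^{-\kappa}$. Since $\kappa<1/2$, it also shows that each $\Psi^\pm$ lies within $\Delta/4$ of its mean with probability $1-o(1)$.

Suppose an estimator had risk at most $\Delta/40$ throughout $\mathcal M$. Choose the sign whose prior mean is nearer to the estimate. By Markov's inequality, the two error probabilities of this test sum to at most $1/5+o(1)$, a contradiction. The minimax risk is therefore $\gtrsim n^{-\kappa}$. Together with the parametric bound of Section B.1, this completes the proof. ∎
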